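\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Width--Depth Approximation Rates for Analytic Functions by ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximation rates stated jointly in the width $N$ and the depth $L$ of a network show what each of the two parameters contributes. For analytic functions on $[-1,1]^d$, Lai, Sun and Wang \cite{LSW} obtained the rate $\mathcal{O}\big(N^{-CL^{\tau(\kappa)}}\big)$ when $L^{\kappa+\alpha}\le N\le e^{L^\beta}$, using two constructions that emulate Legendre polynomials by nested approximate multiplications. We give a short, self-contained proof that needs no multiplication network. Because the ReLU is positively homogeneous, a network of width $3B$ and depth $\ell$ represents exactly the piecewise linear interpolant of $e^t$ on $B^\ell$ equal subintervals. An analytic function is close to a short sum of exponentials of affine functions, so it is approximated by a linear combination of copies of this one network. The argument treats all $\kappa\in[0,d]$ at once and proves more. It gives the exponent $\frac{\kappa+1}{d+1}$ throughout, which answers a question in \cite{LSW}, and it removes both the upper restriction on $N$ and a logarithmic factor in the depth.
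\end{abstract}

\section{Introduction}

\subsection{Background}

A basic problem in the theory of neural networks is to determine how accurately a network of a given shape can approximate a given class of functions. We consider feedforward networks with the ReLU activation $\sigma(t):=\max\{t,0\}$, that is, functions
\begin{align*}
\mathcal{L}_{L}\circ\sigma\circ\mathcal{L}_{L-1}\circ\cdots\circ\sigma\circ\mathcal{L}_0,
\end{align*}
where the maps $\mathcal{L}_i$ are affine and $\sigma$ is applied to each coordinate. The depth is the number $L$ of hidden layers, and the width is the largest number of neurons in a hidden layer.

Rates in which width and depth vary independently were developed in \cite{SYZ,LSYZ} for functions of finite smoothness. For analytic functions, geometric rates for shallow networks with smooth activations appear in \cite{Mhaskar}. ReLU networks were treated by E and Wang \cite{EW} and by Opschoor, Schwab and Zech \cite{OSZ}, in terms of a single size parameter. Lai, Sun and Wang \cite{LSW} then proved a rate in both parameters, and their theorem is the subject of this paper. Table \ref{comparison} lists these results.

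\begin{table}[htbp]
\centering
\small
\caption{ReLU approximation of analytic functions. The first row assumes an absolutely convergent power series. In the last two rows $N\ge L^{\kappa+\alpha}$.}
\label{comparison}
\begin{tabular}{cccc}
\toprule
\textbf{Reference} & \textbf{Expansion} & \textbf{Network} & \textbf{Rate}\\
\midrule
\cite{EW} & Taylor & width $\mathcal{O}(1)$, depth $L$ & $e^{-cL^{1/(2d)}}$\\
\addlinespace
\cite{OSZ} & Legendre & $S$ nonzero parameters & $e^{-cS^{1/(d+1)}}$\\
\addlinespace
\cite{LSW} & Legendre & width $\mathcal{O}(N)$, depth $\widetilde{\mathcal{O}}(L)$ & $N^{-cL^{\tau(\kappa)}}$\\
\addlinespace
This paper & exponentials & width $\mathcal{O}(N)$, depth $L$ & $N^{-cL^{(\kappa+1)/(d+1)}}$\\
\bottomrule
\end{tabular}
\end{table}

The proofs in \cite{EW,OSZ,LSW}, like the Chebyshev construction in \cite{OS}, evaluate polynomials by composing approximate multiplications of the kind introduced by Yarotsky \cite{Yarotsky}. The size and the error of every intermediate value must then be tracked. In \cite{LSW} this is done for powers, for $d$-fold products, and for univariate and multivariate Legendre polynomials. The polynomials are built in two ways, for different ranges of the parameters.

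We use exponentials instead. A product of exponentials is the exponential of a sum, and a network forms sums exactly, so a single univariate network is enough.

Several ingredients have precedents. The passage between algebraic and exponential polynomials was used for shallow networks by Ritter \cite{Ritter}, and the decay of Chebyshev coefficients is due to Bernstein (see \cite[Chapter 8]{Trefethen}). Adding subnetworks block by block is a standard device, called ``squashing'' in \cite{LSW}. Huybrechs \cite[Section 5.1]{Huybrechs} approximates $e^t$ directly by recursive folding. That construction stores a value for each level, so without skip connections its width grows with its depth. Exact ReLU representations of self-similar and refinable piecewise linear functions are studied in \cite{DDFHP,Refinable,BG}. The closest to ours is the loop controller of Bolorkhuu and Gantumur \cite[Section 3.2]{BG}, which realizes $t\mapsto Bt \bmod 1$ on the boundary of a triangle. Lemma \ref{refine} below can be read as a positively homogeneous counterpart, with the triangle replaced by a spiral.

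\subsection{Main Results}

For $r>1$, let $\mathcal{E}_r:=\{(z+z^{-1})/2: z\in\mathbb{C},\ 1\le|z|<r\}$ be the open Bernstein ellipse. Given $\boldsymbol{\rho}\in(1,\infty)^d$ and $M>0$, write $\mathcal{A}(\boldsymbol{\rho},M)$ for the set of functions $f:[-1,1]^d\to\mathbb{R}$ that extend holomorphically to $\mathcal{E}_{\rho_1}\times\cdots\times\mathcal{E}_{\rho_d}$ with $|f|\le M$ there. We reprove the following result.

\begin{theorem}[\cite{LSW}, Theorem 1]\label{original}
Let $\kappa\in[0,d]$ and $\alpha,\beta>0$, with $\alpha=0$ also allowed if $\kappa=0$. Let $L,N$ be sufficiently large and satisfy $L^{\kappa+\alpha}\le N\le e^{L^\beta}$. Then for every $f\in\mathcal{A}(\boldsymbol{\rho},M)$ there is a network $f_{NN}$ with
\begin{align*}
\|f-f_{NN}\|_\infty\le C(d,\boldsymbol{\rho},M)\,N^{-C(d,\boldsymbol{\rho},\kappa,\alpha)L^{\tau(\kappa)}},
\qquad
\tau(\kappa):=\begin{cases}
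\frac{\kappa+1}{d+2},&0\le\kappa\le\frac1{d+1},\\
\kappa,&\frac1{d+1}<\kappa<\frac1d,\\
\frac{\kappa+1}{d+1},&\frac1d\le\kappa\le d.
\end{cases}
\end{align*}
Its width is $C(d,\boldsymbol{\rho})N$. Its depth is $C(d,\boldsymbol{\rho},\beta)L$ if $\kappa<d$, and $C(d,\boldsymbol{\rho},\beta)L(\log L)^2$ if $\kappa=d$.
\end{theorem}

Our argument leads directly to a stronger statement, which has no cases.

\begin{theorem}\label{main}
Let $\kappa\in[0,d]$, and let $N,L$ be positive integers with $N\ge L^\kappa$. For every $f\in\mathcal{A}(\boldsymbol{\rho},M)$ there is a network $f_{NN}$ of width $C(d)N$ and depth $L$ with
\begin{align*}
\|f-f_{NN}\|_\infty\le C(d,\boldsymbol{\rho})\,M\left(\frac{2N}{L^\kappa}\right)^{-c(d,\boldsymbol{\rho})L^{\frac{\kappa+1}{d+1}}}.
\end{align*}
\end{theorem}

The contributions of this paper are the following.
\begin{itemize}
\item We prove Theorem \ref{original} by one construction, in which no approximation error passes from one subnetwork into another. No earlier result on neural networks is used. The outside facts needed are the error bound for linear interpolation, Cauchy's estimates for Laurent series, and the elementary identities for Chebyshev polynomials.
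\item We show that the interpolant of $e^t$ on $B^\ell$ equal subintervals is a network of width $3B$ and depth $\ell$. To our knowledge this representation is new.
\item We obtain the exponent $\frac{\kappa+1}{d+1}$, which exceeds $\tau(\kappa)$ for all $\kappa<\frac1d$. This settles the first open problem in \cite[Section 4]{LSW}. Theorem \ref{main} also covers fixed depth with growing width, which is the approximation part of the third problem there.
\end{itemize}

\subsection{Notations}

\begin{itemize}
\item $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]^d$. Vectors are in boldface, $\|\boldsymbol{k}\|_1:=\sum_i|k_i|$, and $\mathbb{N}_0:=\{0,1,2,\dots\}$.
\item $C$ and $c$ are positive constants, not necessarily the same at each occurrence. Unless their arguments are displayed, they depend only on $d$ and $\boldsymbol{\rho}$. The symbol $\widetilde{\mathcal{O}}$ hides logarithmic factors.
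\item Stated widths and depths are upper bounds. A network can always be widened by zero neurons and deepened by the identity $t=\sigma(t)-\sigma(-t)$.
\item A breakpoint of a continuous piecewise linear function is a point where its slope jumps.
\end{itemize}

\subsection{Organization of This Paper}

Section \ref{proofs} contains all the proofs. Section \ref{conclusions} summarizes the argument and mentions two questions that it does not address.

\section{Proofs of Approximation Results}\label{proofs}

The proof rests on two independent facts: a small network approximates $e^t$ (Proposition \ref{exp}), and a short sum of exponentials approximates $f$ (Proposition \ref{sum}). Subsection \ref{sec main} states them and deduces the theorems. Subsections \ref{sec exp} and \ref{sec sum} prove them.

\subsection{Proofs of Theorems \ref{original} and \ref{main}}\label{sec main}

\begin{proposition}\label{exp}
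Let $R>0$, and let $B\ge2$ and $\ell\ge1$ be integers. There is a network $\Phi:\mathbb{R}\to\mathbb{R}$ of width $3B$ and depth $\ell$ such that
\begin{align*}
|\Phi(t)-e^t|\le e^{2R}B^{-2\ell},\qquad t\in[0,R].
\end{align*}
\end{proposition}

\begin{proposition}\label{sum}
There are $r,A>1$, depending only on $d$ and $\boldsymbol{\rho}$, with the following property. For every $f\in\mathcal{A}(\boldsymbol{\rho},M)$ and every integer $m\ge1$, there are real numbers $a_j$ and affine functions $t_j:[-1,1]^d\to[0,m]$, $1\le j\le m^d$, such that
\begin{align*}
\Big\|f-\sum_{j}a_je^{t_j}\Big\|_\infty\le CMr^{-m},\qquad \sum_j|a_j|\le CMA^m.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Define $\gamma\in(0,1)$ by $(e^2A)^\gamma=2$, and define positive integers $\ell,b,m$ by
\begin{align*}
\ell:=\Big\lceil L^{\frac{\kappa+1}{d+1}}\Big\rceil,\qquad 4^{b-1}\le\frac{N}{L^\kappa}<4^b,\qquad m:=\lceil\gamma b\ell\rceil.
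\end{align*}
Then $\ell\le L$ and $m\le b\ell$. Take $a_j,t_j$ from Proposition \ref{sum}, take $\Phi$ from Proposition \ref{exp} with $R=m$ and $B=2^b$, and set
\begin{align*}
f_{NN}(\boldsymbol{x}):=\sum_{j=1}^{m^d}a_j\Phi(t_j(\boldsymbol{x})).
\end{align*}

\textbf{Error.} Since $(e^2A)^m\le e^2A\cdot2^{b\ell}$, the two propositions give
\begin{align*}
\|f-f_{NN}\|_\infty\le CM\big(r^{-m}+(e^2A)^m4^{-b\ell}\big)\le CM\big(r^{-\gamma b\ell}+2^{-b\ell}\big)\le CM\,8^{-cb\ell}.
\end{align*}
This implies the claimed bound, because $8^b\ge2\cdot4^b>2N/L^\kappa$.

\textbf{Size.} Divide the $m^d$ summands into $s:=\lfloor L/\ell\rfloor\ge L/(2\ell)$ groups of at most $p:=\lceil m^d/s\rceil$ each. Use $s$ consecutive blocks of $\ell$ layers, and let each block evaluate the summands of one group in parallel. Another $2d+2$ neurons per layer carry $\boldsymbol{x}$ and the total of the earlier groups, through $t=\sigma(t)-\sigma(-t)$. The updated total is an affine function of the last layer of a block, so it needs no layer of its own. The depth is therefore $s\ell\le L$. Moreover,
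\begin{align*}
p\le1+\frac{2b^d\ell^{d+1}}{L}\le2^{d+3}b^dL^\kappa .
\end{align*}
As $b^d\le C(d)2^b$, the width is at most $3\cdot2^bp+2d+2\le C(d)4^bL^\kappa\le C(d)N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{original}]
We have $\tau(\kappa)\le\frac{\kappa+1}{d+1}$, which in the middle range is the inequality $\kappa d\le1$. If $\kappa>0$, the assumption $L^{\kappa+\alpha}\le N$ gives $N/L^\kappa\ge N^{\alpha/(\kappa+\alpha)}$. If $\kappa=0$, then $N/L^\kappa=N$. In both cases the claim follows from Theorem \ref{main}.
\end{proof}

\subsection{Proof of Proposition \ref{exp}}\label{sec exp}

For $h>0$, let $V_h$ be the space of continuous functions $v:\mathbb{R}\to\mathbb{R}$ that are affine between consecutive points of the grid $h\mathbb{Z}$ and satisfy
\begin{align}\label{shift}
v(t+3h)=e^{3h}v(t),\qquad t\in\mathbb{R}.
\end{align}
The values of $v\in V_h$ at any three consecutive grid points can be chosen freely, and they determine $v$. The piecewise linear interpolant of $e^t$ on $h\mathbb{Z}$ belongs to $V_h$.

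The key observation is that $\sigma(v)$ satisfies \eqref{shift} whenever $v$ does, since $\sigma(\lambda t)=\lambda\sigma(t)$ for $\lambda>0$. One neuron can therefore create a correctly scaled breakpoint in every period at once, and $3B$ neurons can refine the whole grid by the factor $B$.

\begin{lemma}\label{refine}
For every $h>0$ and every integer $B\ge2$, there are $3B$ functions $v_\xi\in V_h$ such that each element of $V_{h/B}$ is a linear combination of the functions $\sigma(v_\xi)$.
\end{lemma}

\begin{proof}
Let $\xi$ run over the $3B$ points of $\frac hB\mathbb{Z}\cap[0,3h)$. Write $\xi=(j+\theta)h$ with $j\in\{0,1,2\}$ and $0\le\theta<1$, and define $v_\xi\in V_h$ by
\begin{align*}
v_\xi(jh)=-\theta,\qquad v_\xi((j+1)h)=1-\theta,\qquad v_\xi((j+2)h)=0.
\end{align*}
The three functions with $\theta=0$ form a basis of $V_h$. They are nonnegative, so $\sigma$ leaves them unchanged. If $\theta>0$, then $v_\xi$ changes sign at $\xi$. It does not change sign inside either of the next two grid intervals, because it vanishes at their common endpoint. Hence the breakpoints of $\sigma(v_\xi)$ outside $h\mathbb{Z}$ are exactly the points of $\xi+3h\mathbb{Z}$.

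Now let $u\in V_{h/B}$. Applying its shift relation $B$ times shows that $u$ satisfies \eqref{shift}. For each $\xi\notin h\mathbb{Z}$, subtract from $u$ the multiple of $\sigma(v_\xi)$ that has the same slope jump at $\xi$ as $u$. The remainder satisfies \eqref{shift} and has no breakpoint in $[0,3h]\setminus h\mathbb{Z}$, hence none in $\mathbb{R}\setminus h\mathbb{Z}$. It thus lies in $V_h$, which is spanned by $\sigma(v_0)$, $\sigma(v_h)$ and $\sigma(v_{2h})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exp}]
Put $h_i:=RB^{-i}$, and regard the input $t$ as layer $0$. We build layers $1,\dots,\ell$ so that, on $[0,R]$, every element of $V_{h_i}$ is an affine function of the output of layer $i$. This holds for $i=0$, because $[0,R]$ is a single grid interval. If it holds for $i$, then the $3B$ functions $\sigma(v_\xi)$ given by Lemma \ref{refine} with $h=h_i$ can serve as layer $i+1$, and by the lemma it holds for $i+1$.

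We can therefore choose the final affine map so that $\Phi$ coincides on $[0,R]$ with the piecewise linear interpolant of $e^t$ on $h_\ell\mathbb{Z}$. Since $0$ and $R$ are grid points, the interpolation error on $[0,R]$ is at most
\begin{align*}
\tfrac18h_\ell^2e^R=\tfrac18R^2e^RB^{-2\ell}\le e^{2R}B^{-2\ell}.
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{sum}}\label{sec sum}

We approximate $f$ by a polynomial in the variables $w_i=e^{\delta(x_i+1)}$. For small $\delta$ this change of variables is almost affine, so Bernstein's argument still applies. Let $T_n$ denote the Chebyshev polynomial of degree $n$, defined by $2T_n\big(\frac{z+z^{-1}}2\big)=z^n+z^{-n}$.

\begin{proof}[Proof of Proposition \ref{sum}]
\textbf{Step 1: change of variables.} For $\delta>0$ put $\eta:=(e^{2\delta}-1)/2$. The formulas
\begin{align}\label{change}
y=\frac{e^{\delta(x+1)}-1}{\eta}-1,\qquad x=\psi(y):=\frac{\log(1+\eta(y+1))}{\delta}-1
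\end{align}
define mutually inverse bijections of $[-1,1]$. As $\delta\to0$ we have $\eta/\delta\to1$. So on any given disc in $\mathbb{C}$, the function $\psi$ is holomorphic for small $\delta$ and tends uniformly to the identity.

Fix $r$ with $1<r<\min_i\rho_i$. Then $\overline{\mathcal{E}_r}$ is a compact subset of each open set $\mathcal{E}_{\rho_i}$. We can therefore fix $\delta\le\frac1{2d}$, depending only on $d$ and $\boldsymbol{\rho}$, such that $\psi$ maps a neighborhood of $\overline{\mathcal{E}_r}$ holomorphically into every $\mathcal{E}_{\rho_i}$. The function $F(\boldsymbol{y}):=f(\psi(y_1),\dots,\psi(y_d))$ is then holomorphic and bounded by $M$ near $(\overline{\mathcal{E}_r})^d$.

\textbf{Step 2: truncation.} Substituting $y_i=(z_i+z_i^{-1})/2$ in $F$ gives a function that is holomorphic near $\{\boldsymbol{z}: r^{-1}\le|z_i|\le r\text{ for all }i\}$ and invariant under each inversion $z_i\mapsto z_i^{-1}$. Its Laurent coefficient of index $\boldsymbol{k}\in\mathbb{Z}^d$ is thus even in each $k_i$, and by Cauchy's estimate it has modulus at most $Mr^{-\|\boldsymbol{k}\|_1}$. Collecting the indices that differ only in their signs, we get
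\begin{align*}
F(\boldsymbol{y})=\sum_{\boldsymbol{k}\in\mathbb{N}_0^d}c_{\boldsymbol{k}}\prod_{i=1}^dT_{k_i}(y_i)\quad\text{on }[-1,1]^d,\qquad |c_{\boldsymbol{k}}|\le2^dMr^{-\|\boldsymbol{k}\|_1}.
\end{align*}
In particular $\sum_{\boldsymbol{k}}|c_{\boldsymbol{k}}|\le CM$. As $F$ is real on the cube, we may take the $c_{\boldsymbol{k}}$ real. Let $P$ be the partial sum over $\boldsymbol{k}\in\{0,\dots,m-1\}^d$. Since $|T_n|\le1$ on $[-1,1]$,
\begin{align}\label{tail}
\|F-P\|_\infty\le\sum_{\max_ik_i\ge m}|c_{\boldsymbol{k}}|\le\frac{2^dd}{(1-r^{-1})^d}\,Mr^{-m}.
\end{align}

\textbf{Step 3: the coefficients.} Relate $y_i$ to $x_i$ by \eqref{change}, so that $F(\boldsymbol{y})=f(\boldsymbol{x})$. Each $y_i$ is an affine function of $w_i=e^{\delta(x_i+1)}$. Hence $P(\boldsymbol{y})$ is a real linear combination of the $m^d$ monomials
\begin{align*}
w_1^{k_1}\cdots w_d^{k_d}=\exp\Big(\delta\sum_{i=1}^dk_i(x_i+1)\Big),\qquad\boldsymbol{k}\in\{0,\dots,m-1\}^d.
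\end{align*}
The exponents lie in $[0,m]$ because $2d\delta\le1$. Take them as the $t_j$, and take the coefficients as the $a_j$. Then \eqref{tail} is the first inequality of the proposition.

For a polynomial $Q$ in $w_1,\dots,w_d$, let $\|Q\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|y_i\|=K:=1+2/\eta$. The recurrence $T_{n+1}(y)=2yT_n(y)-T_{n-1}(y)$, with $T_0=1$ and $T_1(y)=y$, gives $\|T_n(y_i)\|\le(3K)^n$. Therefore
\begin{align*}
\sum_j|a_j|=\|P\|\le(3K)^{dm}\sum_{\boldsymbol{k}}|c_{\boldsymbol{k}}|\le CM(3K)^{dm},
\end{align*}
which is the second inequality with $A:=(3K)^d$.
\end{proof}

\section{Conclusions}\label{conclusions}

The width--depth rates of \cite{LSW} follow from the identity $e^{s+t}=e^se^t$, used twice. It turns multivariate monomials into univariate functions of affine forms. Together with the positive homogeneity of the ReLU, it also lets one layer refine the interpolant of $e^t$ on all grid intervals simultaneously. A term of high degree then costs no more depth than a term of low degree, which is why a single construction suffices for every $\kappa$.

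Two questions are not addressed here. First, we do not claim that the exponent $\frac{\kappa+1}{d+1}$ is optimal for $\kappa<d$. For $N\ge L^{d+\alpha}$, Theorem \ref{main} gives the rate $N^{-cL}$ at depth $L$, which agrees with the lower bound of \cite[Theorem 2]{LSW} up to the constant in the exponent. Second, as in \cite{LSW}, the weights are unrestricted, and our coefficients $a_j$ may be exponentially large in $m$. It would be interesting to have an equally short construction with bounded weights.

\end{document}
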